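\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\lc}{\mathtt{c}}
\newcommand{\Bd}{\mathrm{B}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CC}{\mathcal{C}}

\title{Deciding Maximality of Regular Error-Detecting\\
Variable-Length Codes over Finite-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\tau$ be a channel described by finite transducers, whose outputs may be
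reversed. We prove that one can decide whether a regular variable-length code
is maximal among the codes that detect the errors of $\tau$. When the code is
given by a nondeterministic automaton, the problem is PSPACE-complete. The same
holds among codes whose deciphering delay is bounded by an integer given in
unary. As a result, N\'eraud's decidability theorem for the prefix metric, the
factor metric and (anti-)automorphisms extends to all such channels, although
maximality no longer amounts to completeness. The main step is an algorithm
that decides whether some word of a given regular set can be added to a given
regular code without destroying unique decipherability.
\end{abstract}

\section{Introduction}

A message that has to cross a noisy channel is first written as a product of
\emph{codewords}, taken from a set $X$ of words over a finite alphabet $A$. The
product determines the message when $X$ is a \emph{variable-length code} (a
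\emph{code} for short), that is, when no word has two factorizations over $X$.
Noise is described by a reflexive relation $\tau\subseteq A^*\times A^*$: the
set $\tau(x)$ consists of the words that may be received when $x$ is sent. A
typical choice is $\tau_{d,k}=\{(u,v):d(u,v)\le k\}$, for a quasi-metric $d$.

In this setting N\'eraud \cite{N23} studies four conditions on a code $X$:
\begin{enumerate}[label={\bf(c\arabic*)},leftmargin=*]
\item\label{c1} \emph{Error detection:} no two different words of $X$ are
related by $\tau$.
\item\label{c2} \emph{Error correction:} the sets $\tau(x)$, $x\in X$, are
pairwise disjoint.
\item\label{c3} \emph{Maximality:} $X$ satisfies \ref{c1}, and no code strictly
containing $X$ does.
\item\label{c4} \emph{Decipherability of the output:} $\tau(X)$ is a code.
\end{enumerate}
His main theorem states that, for regular codes, these conditions are decidable
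with respect to three kinds of relations. They are the relations
$\mathcal P_k$ and $\mathcal F_k$ attached to the prefix and factor metrics,
and the reflexive closures $\widehat\theta$ of the automorphisms and
anti-automorphisms of $A^*$. The suffix analogue $\mathcal S_k$ of
$\mathcal P_k$ follows by symmetry. He asks what happens for other topologies.

\smallskip
The real obstacle to a general answer is Cond.~\ref{c3}, as the earlier work
shows.

\smallskip\noindent
-- For a relation computed by a finite transducer, Conds.~\ref{c1} and \ref{c2}
were shown to be decidable by Konstantinidis \cite{K02}. Cond.~\ref{c4} is a
test of unique decipherability on a regular set \cite{HW93}.

\noindent
-- Dudzinski and Konstantinidis \cite{DK12} decide maximality among all the
\emph{sets} that satisfy \ref{c1}; see \cite{KKK18} for anti-automorphisms. This
settles Cond.~\ref{c3} when \ref{c1} by itself forces unique decipherability.

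\noindent
-- For the relations of \cite{N23}, and for the edit relations of \cite{N21},
Cond.~\ref{c3} is decided by showing that a maximal error-detecting regular code
is complete. This property fails for other channels
(Example~\ref{ex-incomplete}).

\noindent
-- The closest work that we know of for arbitrary transducers is due to Kari,
Konstantinidis and Kopecki \cite{KKK14}. It deals with maximality when a
transducer property is combined with deciphering delay $1$, which is a much
stronger requirement than unique decipherability.

\smallskip
We call \emph{finite-state channel} any relation of the form
\begin{equation}\label{channel}
\tau=\id_{A^*}\ \cup\ \rho\ \cup\ \{(u,v^R):(u,v)\in\rho'\},
\end{equation}
where $\rho$ and $\rho'$ are regular (that is, rational) relations and $v^R$ is
the reversal of $v$. This class contains $\mathcal P_k$, $\mathcal S_k$,
$\mathcal F_k$ and $\widehat\theta$, as well as the relations $\tau_{d,k}$ of the
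Hamming, Levenshtein and subsequence metrics. It also contains channels making
unboundedly many errors, and it is closed under union and composition. Our main
result is the following.

\begin{theorem}\label{main}
Take as input a regular code $X$, given by a nondeterministic automaton, and a
finite-state channel $\tau$, given by transducers for $\rho$ and $\rho'$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Cond.~\ref{c3} is decidable, and the problem is PSPACE-complete. It is
already PSPACE-hard for a fixed one-word code, and for each fixed channel among
$\mathcal P_k$, $\mathcal S_k$, $\mathcal F_k$ $(k\ge1)$.
\item Given also an integer $D\ge0$ in unary, it is PSPACE-complete to decide
whether $X$ is maximal among the codes of deciphering delay at most $D$ that
satisfy \ref{c1}.
\item Conds.~\ref{c1}, \ref{c2} and \ref{c4} are decidable in polynomial time.
\end{enumerate}
\end{theorem}

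\noindent
The contribution lies in the algorithms for (i) and (ii). The lower bounds are
short reductions, and (iii) is assembled from known tools. The algorithm for (i)
comes from a statement in which no channel appears.

\begin{theorem}\label{oneword}
Let $X$ be a regular code and $L$ a regular set. From nondeterministic automata
for $X$ and for either $L$ or its complement, one can decide in polynomial space
whether $X\cup\{w\}$ is a code for some $w\in L\setminus X$. Suppose that such a
word exists, and that a morphism into a monoid with at most $\nu$ elements
$(\nu\ge2)$ recognizes both $X^*$ and $L\setminus X$. Then there is such a word
of length at most $60\nu^2$.
\end{theorem}

\noindent Let us comment on the proof.

\smallskip\noindent
-- The words that can be added to $X$ need not form a regular set
(Example~\ref{ex-nonregular}), because two factorizations may contain long
chains of overlapping occurrences of $w$. We introduce a relation between words,
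defined through their borders, which allows such chains to be carried from one
word to another.

\noindent
-- We then take a shortest word that can be added. Every attempt to shorten its
middle part must create a new border. If the word is long, this forces both of
its ends to be periodic, and then it can be shortened in another way. Finite
monoids are already a tool in \cite{KKK14}. A result of a similar kind is the
bound of Anderson et al.\ \cite{ALRSS09} on the shortest unbordered word accepted
by an automaton; here, however, the borders cannot always be avoided.

\noindent
-- The length bound is exponential in the size of the automata. To reach
polynomial space, we show that the added word can be chosen so that it is built
in a bounded number of steps from lexicographically least words. The idea of
compressing a witness is borrowed from the work of Plandowski and Rytter on word
equations \cite{PR98}.

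\medskip\noindent The paper is organized as follows.

\smallskip\noindent
-- Section~\ref{prelim} fixes the notation and collects the classical facts that
we use.

\noindent
-- Section~\ref{adding} explains when one added word can be exchanged for
another.

\noindent
-- Section~\ref{length} proves the length bound.

\noindent
-- Section~\ref{structure} provides the short description.

\noindent
-- Section~\ref{decision} proves Theorems~\ref{main} and \ref{oneword}.

\noindent
-- Section~\ref{conclusion} lists some remaining questions.

\section{Preliminaries}\label{prelim}

The alphabet $A$ is fixed and contains two different letters $\la,\lb$. General
references are \cite{BPR10} for codes and \cite{S09} for automata and
transducers.

\subsection{Words}

Positions in a word $w$ are numbered from $0$. We write $w[i]$ for the letter in
position $i$, and $w[i,j)$ for $w[i]\cdots w[j-1]$. An integer $\pi\ge1$ is a
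\emph{period} of $w$ if $w[i]=w[i+\pi]$ whenever both sides are defined. A
\emph{border} of a non-empty word $w$ is a word different from $w$ that is both
a prefix and a suffix of $w$. The set of borders, which contains the empty word
$\varepsilon$, is denoted by $\Bd(w)$. For $0\le\sigma<|w|$, there is a border of
length $\sigma$ if and only if $|w|-\sigma$ is a period. For $v\ne\varepsilon$, a
\emph{$v$-word} is a factor of a power of $v$. The word $v$ is \emph{primitive}
if it is not a power of a shorter word.

\begin{lemma}\label{words}
\begin{enumerate}[label={\rm(\roman*)}]
\item If two intervals of positions of a word carry factors of period $\pi$ and
share at least $\pi$ positions, then their union carries a factor of period
$\pi$.
\item A primitive word $v$ occurs in a power of $v$ only at positions divisible
by $|v|$.
\item If $z$ has a border longer than $\ell\ge0$, then the shortest such border
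has length at most $(|z|+\ell)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), two positions of the union at distance $\pi$ lie together in one of the
intervals. Property (ii) is classical. For (iii), let $\sigma$ be the length in
question. Then $2(|z|-\sigma)$ is a period of $z$. If $2\sigma-|z|>\ell$, this
period gives a border of length $2\sigma-|z|<\sigma$, a contradiction.
\end{proof}

\subsection{Finite monoids}

Let $h$ be a morphism from $A^*$ into a monoid with at most $\nu$ elements, where
$\nu\ge2$. Two words are \emph{equivalent}, written $u\sim v$, if $h(u)=h(v)$.
The morphism \emph{recognizes} a set if that set is a union of equivalence
classes.

For $v\ne\varepsilon$, fix $\omega\in[1,\nu]$ such that
$v^\omega\sim v^{2\omega}$, and set $\delta(v)=\omega|v|$. A $v$-word $t$ of
length at least $|v|$ can be extended by $\delta(v)$ letters so as to keep the
period $|v|$. Extending it on the left and extending it on the right give the
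same word, which we call the \emph{extension} of $t$.

\begin{lemma}\label{pump}
\begin{enumerate}[label={\rm(\roman*)}]
\item Every word is equivalent to a word of length less than $\nu$.
\item If $|m|\ge\nu$, there are words $x,v,y$ with $|x|,|y|<\nu$ and
$1\le|v|\le\nu$ such that $m\sim xv^jy$ for all $j\ge0$.
\item A $v$-word of length at least $\delta(v)+|v|$ is equivalent to its
extension.
\end{enumerate}
\end{lemma}

\begin{proof}
A word $m$ of length at least $\nu$ has two equivalent prefixes $x$ and $xv$,
with $v\neq\varepsilon$ and $|xv|\le\nu$. Deleting $v$ and iterating gives (i).
Applying (i) to the part of $m$ after $xv$ gives (ii). In (iii) the word is
$t_1v^\omega t_2$, where $t_1$ is a suffix of $v$ and $t_2$ is a prefix of a
power of $v$. Its extension is $t_1v^{2\omega}t_2$.
\end{proof}

\subsection{Word relations and channels}

Automata are finite and nondeterministic, with transitions labelled by letters.
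Transducers have labels in $(A\cup\{\varepsilon\})^2$, and the relations that
they compute are the \emph{regular} ones. We write $\tau\cdot\tau'$ for $\tau$
followed by $\tau'$. The following can be constructed in polynomial time
\cite{S09}: the inverse of a regular relation, the union and the composition of
two of them, the image of a regular set, and the intersection with a product of
two regular sets.

Let $\rev$ be the map $u\mapsto u^R$. Reversing a transducer for $\rho$ gives a
transducer for a relation $\rho^R$ such that $\rev\cdot\rho=\rho^R\cdot\rev$.
Since $\rev\cdot\rev$ is the identity, we obtain:

\begin{lemma}\label{closure}
The inverse of a finite-state channel, and the union and the composition of two
of them, are finite-state channels. The image of a regular set under a
finite-state channel is regular. These constructions take polynomial time.
\end{lemma}

The relation $\mathcal F_k$ consists of the pairs $(ufv,u'fv')$ with
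$|uvu'v'|\le k$ \cite[Sect.~4.2]{N23}. Imposing $u=u'=\varepsilon$ gives
$\mathcal P_k$, and imposing $v=v'=\varepsilon$ gives $\mathcal S_k$. Like the
relations of the Hamming, Levenshtein and subsequence metrics, they are computed
by transducers with $O(k)$ states that count the errors. Hence $k$ may be part of
the input of our algorithms, in unary. An anti-automorphism is a permutation of
the letters followed by $\rev$, so that $\widehat\theta$ has the form
\eqref{channel} too.

We shall also use the following result of Plandowski.

\begin{theorem}[\cite{P94}]\label{plandowski}
Given a context-free grammar and two morphisms between free monoids, one can
decide in polynomial time whether the morphisms agree on every word generated by
the grammar.
\end{theorem}

\subsection{Variable-length codes}

Let $\CC_\infty$ be the family of all codes. Thus $Y\subseteq A^+$ belongs to
$\CC_\infty$ if and only if $yY^*\cap y'Y^*=\emptyset$ for all different
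$y,y'\in Y$. For an integer $D\ge0$, a set $Y\subseteq A^+$ has
\emph{deciphering delay at most $D$} if
\[
yY^DA^*\cap y'Y^*=\emptyset\qquad\text{for all different }y,y'\in Y.
\]
Such sets are codes \cite[Sect.~5.1]{BPR10}, and their family is denoted by
$\CC_D$. Every family $\CC_D$, $0\le D\le\infty$, contains the prefix codes and
is closed under taking subsets.

\begin{lemma}\label{test}
Given an automaton for $Y\subseteq A^+$, and $D$ either infinite or written in
unary, the property $Y\notin\CC_D$ can be checked in nondeterministic
logarithmic space.
\end{lemma}

\begin{proof}
Guess a word letter by letter and follow two runs on it. In a terminal state, a
run may declare the end of a codeword and restart from an initial state. Check
that the first declarations of the two runs are made at different positions. If
$D=\infty$, both runs must make a declaration at the end of the word. Otherwise
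the second one must do so, whereas the first one must make $D+1$ declarations and
is then dropped. Only two states, one counter and a few flags are stored.
\end{proof}

A set $Y$ is \emph{complete} if every word is a factor of a word of $Y^*$. By a
theorem of Sch\"utzenberger \cite[Theorem~2.5.16]{BPR10}, a regular code is
complete if and only if it is maximal in $\CC_\infty$.

\section{Adding one word to a code}\label{adding}

We begin with two examples that show why Cond.~\ref{c3} needs a new method.

\begin{example}\label{ex-incomplete}
Over $A=\{\la,\lb\}$, set $d(u,v)=1$ when $u\ne v$, both words contain $\lb$, and
one is a factor of the other. Set $d(u,v)=2$ for the other pairs of different
words. Then $d$ is a metric and $\tau_{d,1}$ is a regular relation.

The code $X=\{\la\la,\lb\}$ satisfies \ref{c3}. Indeed, a new word containing
$\lb$ is related to $\lb$, and a new word of $\la^*$ destroys unique
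decipherability. However, $X$ is not complete, since $\lb\la\lb$ is a factor of
no word of $X^*$. Nor is $X$ maximal among the sets satisfying \ref{c1}, as
$X\cup\{\la^3\}$ shows.
\end{example}

\begin{example}\label{ex-nonregular}
Over $\{\la,\lb,\lc\}$, let $X=\{\lc\}\cup\lc\la^+\lb\cup\lb\la^+\lc$ and
$w=\la^i\lb\la^j$, with $i,j\ge1$. We apply the Sardinas--Patterson test to
$X\cup\{w\}$. The first two sets of remainders are $\la^+\lb$ and $\{\la^j\}$.
The third one is empty if $j>i$, and is $\{\la^{i-j}\lb\la^j\}$ otherwise. The
fourth one is empty if $j<i$. For $i=j$ we have
\[
(\lc\la^i\lb)(w)(\lc)=(\lc)(w)(\lb\la^i\lc).
\]
Thus $X\cup\{w\}$ is a code if and only if $i\ne j$. The words that can be added
to the code $X$ do not form a regular set.
\end{example}

\subsection{Exchanging the added word}

Until the end of Section~\ref{structure}, we fix a regular code $X$ and a
morphism $h$ that recognizes $X^*$, into a monoid with at most $\nu$ elements
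$(\nu\ge2)$.

\begin{definition}\label{order}
Let $w,w'$ be non-empty words. A factorization $w'=bxc$ is \emph{admissible} if
$b,c\in\Bd(w')$ and at least one of the conditions $b=\varepsilon$,
$c=\varepsilon$, $x\in X^*$ holds. We write $w'\preceq w$ if there is a map
$f:\Bd(w')\to\Bd(w)$ with $f(\varepsilon)=\varepsilon$ such that, for every
admissible factorization $w'=bxc$,
\[
w=f(b)\,y\,f(c)\qquad\text{for some }y\sim x.
\]
\end{definition}

\noindent
Taking $b=c=\varepsilon$, we see that $w'\preceq w$ implies $w'\sim w$. The
simplest instance of the relation is the following one.

\begin{lemma}\label{middle}
Let $w=pms$ and $w'=pm's$ be non-empty, with $|p|=|s|=\ell$ and $m\sim m'$. If
$w'$ has no border longer than $\ell$, then $w'\preceq w$.
\end{lemma}

\begin{proof}
Each border of $w'$ is a prefix of $p$ and a suffix of $s$, hence a border of
$w$. Let $f$ be the inclusion map. If $w'=bxc$ with $b,c\in\Bd(w')$, write
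$p=bp'$ and $s=s'c$. Then $x=p'm's'$, and $y=p'ms'$ is as required.
\end{proof}

A \emph{$w$-parse} of a word $z$ is a factorization $z=m_0wm_1\cdots wm_r$, with
$r\ge0$ and $m_0,\dots,m_{r-1}\in X^*$. The displayed occurrences of $w$ are its
\emph{blocks}, and the words $m_i$ are its \emph{gaps}. The last gap is
arbitrary. Given two $w$-parses of the same word, a block is \emph{unmatched} if
no block of the other parse occupies the same interval of positions.

\begin{lemma}\label{transfer}
Let $w'\preceq w$, and consider two $w'$-parses of a word $z$, with gaps
$m_0,\dots,m_r$ and $n_0,\dots,n_s$. Then some word $\tilde z$ has two
$w$-parses, with gaps $\tilde m_i\sim m_i$ $(0\le i\le r)$ and
$\tilde n_j\sim n_j$ $(0\le j\le s)$, such that:
\begin{enumerate}[label={\rm(\roman*)}]
\item a block corresponding to an unmatched block is unmatched;
\item if $m_0=ug$ and $n_0=ug'$, then $\tilde m_0=u\tilde g$ and
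$\tilde n_0=u\tilde g'$, with $\tilde g\sim g$ and $\tilde g'\sim g'$.
\end{enumerate}
\end{lemma}

\begin{proof}
All blocks have the same length. Therefore an unmatched block meets at most two
blocks of the other parse, one along a prefix $b$ and one along a suffix $c$. We
take $b$ or $c$ to be empty when the corresponding block does not exist. Both
words are borders of $w'$, and the block factorizes as $bxc$. We call $x$ its
\emph{core}.

The core lies in a gap of the other parse. If $b$ and $c$ are both non-empty,
the core is a whole gap, possibly empty, and this gap is not the last one. In
that case $x\in X^*$. So the factorization $bxc$ is always admissible.

Now cut $z$ into pieces of four kinds, and replace them as follows:

\smallskip\noindent
-- a block common to both parses is replaced by $w$;

\noindent
-- the overlap $b$ of two unmatched blocks is replaced by $f(b)$;

\noindent
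-- a core $x$ is replaced by the word $y$ of Definition~\ref{order};

\noindent
-- a stretch lying outside all blocks is kept.

\smallskip\noindent
Let $\tilde z$ be the resulting word. In each parse, every block has become $w$.
Every gap is a product of pieces of the last two kinds, so it has become an
equivalent word. In particular, gaps in $X^*$ remain in $X^*$.

The image of an unmatched block meets a block of the other parse only along
$f(b)$ or $f(c)$, and these words are shorter than $w$. This proves (i). In (ii),
the prefix $u$ lies outside all blocks and is kept.
\end{proof}

\subsection{Stable sets}

The next two sections use only the properties gathered in the following
definition.

\begin{definition}
A set $W\subseteq A^+\setminus X$ is \emph{stable} if $X\cup\{w\}$ is a code for
every $w\in W$, and if $w\in W$ and $w'\preceq w$ imply $w'\in W$.
\end{definition}

\noindent For $L\subseteq A^*$ and $0\le D\le\infty$, we set
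\[
W_D(L)=\{w\in L\setminus X: X\cup\{w\}\in\CC_D\}.
\]

\begin{proposition}\label{stable-code}
If $h$ also recognizes $L\setminus X$, then $W_\infty(L)$ is stable.
\end{proposition}

\begin{proof}
Let $w\in W_\infty(L)$ and $w'\preceq w$. From $w'\sim w$ we get
$w'\in L\setminus X$. Suppose that some word has two different factorizations
over $X\cup\{w'\}$. They define two $w'$-parses, all of whose gaps are in $X^*$.
Since $X$ is a code, some block is unmatched.

Lemma~\ref{transfer} gives two $w$-parses of one word, with all gaps in $X^*$ and
with an unmatched block. As $w\notin X$, they yield two different factorizations
over $X\cup\{w\}$, a contradiction.
\end{proof}

For a finite delay $D$ the morphism has to recognize a few more sets. Fix an
automaton for $X$. For each state $q$, let $X_q$ be the set of non-empty words
leading from $q$ to a terminal state. Put
\[
\mathcal K_D=\{X^*\}\cup\{X^j,\ X^jA^*:0\le j\le D+1\}.
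\]

\begin{proposition}\label{stable-delay}
Let $D$ be finite. If $h$ recognizes $L\setminus X$ and all the sets $K$ and
$X_qK$ with $K\in\mathcal K_D$, then $W_D(L)$ is stable.
\end{proposition}

\begin{proof}
Let $w\in W_D(L)$ and $w'\preceq w$, so that $w'\in L\setminus X$. Put
$Y=X\cup\{w\}$ and $Z=X\cup\{w'\}$. Suppose that $z\in yZ^DA^*\cap y'Z^*$ for
different $y,y'\in Z$.

We obtain two $w'$-parses of $z$. The gaps of the first one belong to sets
$X^{j_0},\dots,X^{j_{r-1}},X^{j_r}A^*$, with $r+j_0+\dots+j_r=D+1$. The gaps of
the second one belong to $X^*$. Lemma~\ref{transfer} preserves these memberships,
so that $\tilde z\in Y^{D+1}A^*\cap Y^*$. It suffices to show that the two
factorizations of $\tilde z$ can be chosen with different first factors, since
this contradicts $Y\in\CC_D$.

\smallskip\noindent
(a) \emph{One of $y,y'$ is $w'$.} The first gap of the corresponding parse is
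empty, and it stays empty because $h$ recognizes $X^0=\{\varepsilon\}$. The first
gap of the other parse lies in $X^+$, $X^{j_0}$ or $X^{j_0}A^*$, with $j_0\ge1$,
and it stays in the same set. Hence one factorization of $\tilde z$ starts with
$w$ and the other with a word of $X$.

\smallskip\noindent
(b) \emph{Both $y$ and $y'$ are in $X$.} Let $u$ be the shorter one. In some
order, the two first gaps are $ug$ and $ug'$, with $g\in K$ and $g'\in X_qK'$.
Here $q$ is reached from an initial state by reading $u$, and the sets
$K,K'\in\mathcal K_D$ describe what follows the first factor in each gap. By
Lemma~\ref{transfer}(ii), the new first gaps lie in $uK$ and $uX_qK'$. Since
$uX_q\subseteq X$, one factorization starts with $u$ and the other with a longer
word of $X$.
\end{proof}

\section{On the length of an added word}\label{length}

In this section $w$ is a shortest word of a non-empty stable set $W$, and
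$\lambda=|w|$. Thus no word $w'$ shorter than $w$ satisfies $w'\preceq w$. The
inequality $\nu\ge2$ is used freely in the numerical estimates.

\subsection{The two ends are periodic}

\begin{lemma}\label{ends}
If $\lambda>60\nu^2$, there is a word $u$ with $1\le|u|\le5\nu$ such that the
prefix and the suffix of $w$ of length $2\nu+2|u|$ are $u$-words.
\end{lemma}

\begin{proof}
We start with an observation. Let $w=pms$, with $|p|=|s|=\ell$, and suppose that
\begin{equation}\label{hyp}
m\sim xty,\qquad |x|,|y|<\nu,\qquad |t|\ge\ell+2\nu,\qquad
2\ell+2\nu+|t|\le60\nu^2.
\end{equation}
The word $pxtys$ is shorter than $w$. By Lemma~\ref{middle} it has a border
longer than $\ell$. By Lemma~\ref{words}(iii), the shortest such border $b$
satisfies $2|b|\le3\ell+2\nu+|t|\le2\ell+2|t|$. Consequently
\begin{equation}\label{border}
|b|>\ell,\qquad b\text{ is a prefix of }pxt,\qquad b\text{ is a suffix of }tys.
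\end{equation}
In particular $b$ begins with $p$ and ends with $s$.

\smallskip\noindent
(a) Put $\Lambda=16\nu^2$ and let $4\nu\le\ell\le\Lambda+5\nu$. Then
$|m|\ge\nu$. Take $x,v,y$ from Lemma~\ref{pump}(ii), and let $t$ be a power of $v$
with $\ell+2\nu\le|t|<\ell+3\nu$. Since
$3\ell+5\nu\le48\nu^2+20\nu\le60\nu^2$, Conditions \eqref{hyp} hold.

Suppose that $|b|\ge\ell+5\nu$. By \eqref{border}, the last $4\nu$ letters of $b$
lie in $t$, and so do its first $4\nu$ letters. These are also the last and the
first $4\nu$ letters of $w$. As $2\nu+2|v|\le4\nu$, the lemma holds with $u=v$.

We may therefore assume that, for each such $\ell$, the length $\sigma(\ell)=|b|$
satisfies $\ell<\sigma(\ell)<\ell+5\nu$. Reading the letter $b[i]$ both in $p$ and
in $s$, we get
\begin{equation}\label{match}
w[i]=w[\lambda-\sigma(\ell)+i]\qquad(5\nu\le i<\ell).
\end{equation}

\noindent
(b) Put $\sigma_1=\sigma(\Lambda)$, $\sigma_2=\sigma(\sigma_1)$ and
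$\pi=\sigma_2-\sigma_1$, so that $1\le\pi<5\nu$. For $5\nu\le i<\Lambda-\pi$, two
applications of \eqref{match} give
\[
w[i]=w[\lambda-\sigma_1+i]=w[\lambda-\sigma_2+i+\pi]=w[i+\pi].
\]
Hence $w[5\nu,\Lambda)$ is a $u$-word for some $u$ of length $\pi$. By
\eqref{match}, it equals $w[\lambda-\sigma_1+5\nu,\lambda-\sigma_1+\Lambda)$. It
follows that both
\[
w[5\nu,\Lambda-5\nu)\qquad\text{and}\qquad w[\lambda-\Lambda+5\nu,\lambda-5\nu)
\]
are $u$-words.

\smallskip\noindent
(c) It remains to carry this periodicity to the very ends of $w$. Take
$\ell=17\nu$. Since $17\nu+5\nu^2\le\Lambda-5\nu$, the middle part $m$ begins with
$v^\nu$, where $v=w[\ell,\ell+\pi)$. Choose $\omega\le\nu$ with
$v^\omega\sim v^{2\omega}$. By Lemma~\ref{pump}(i), there is a word $y$ with
$|y|<\nu$ such that $m\sim v^{j\omega}y$ for all $j\ge1$.

Choose $t=v^{j\omega}$ with $19\nu\le|t|<19\nu+5\nu^2$. Then \eqref{hyp} holds with
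$x=\varepsilon$, and we obtain a prefix $b$ of $pt$ that ends with $s$ and is
longer than $17\nu$. Deprived of its first $5\nu$ letters, $pt$ is a $u$-word. So
the last $12\nu$ letters of $b$, which are those of $w$, form a $u$-word.

The conclusion of (b) is left-right symmetric. The mirror argument thus shows
that the first $12\nu$ letters of $w$ form a $u$-word. Finally,
$2\nu+2\pi\le12\nu$.
\end{proof}

\subsection{Words in which the periodicity is broken}

\begin{lemma}\label{broken}
Let $u$ be a word of length $\pi\in[1,5\nu]$. Suppose that $w$ has a prefix and a
suffix of length $2\nu+2\pi$ that are $u$-words, and that $\pi$ is not a period
of $w$. Then $\lambda\le60\nu^2$.
\end{lemma}

\begin{proof}
Let $z$ be a word that does not have period $\pi$. Denote by $\alpha(z)$ and
$\beta(z)$ the lengths of its longest prefix and of its longest suffix of period
$\pi$, and put $\gamma(z)=|z|-\alpha(z)-\beta(z)$. By Lemma~\ref{words}(i), we have
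$\gamma(z)>-\pi$.

\begin{claim}\label{short}
If $\alpha(z),\beta(z)\ge2\nu+2\pi$ and $\gamma(z)\le2\nu$, then no border of $z$
is longer than $\min(\alpha(z),\beta(z))$.
\end{claim}

Indeed, suppose that a border is longer than $\alpha(z)$. Then
$z[0,\alpha(z)+1)$ also occurs at some position $i\ge1$. The interval
$I=[i,i+\alpha(z))$ carries a factor of period $\pi$. At most $2\nu$ of its
positions lie outside the periodic prefix and the periodic suffix of $z$, so $I$
shares at least $\pi$ positions with one of them.

We apply Lemma~\ref{words}(i). In the case of the prefix, $z[0,i+\alpha(z))$ has
period $\pi$. In the case of the suffix, $z[i,|z|)$ has period $\pi$. In both
cases $z[0,\alpha(z)+1)$ has period $\pi$, which is impossible. The argument for
$\beta(z)$ is symmetric, and the claim follows.

\smallskip
Write $\alpha,\beta,\gamma$ for the values at $w$, and put
$\delta=\delta(u)\le5\nu^2$. By symmetry we assume $\alpha\ge\beta$. The prefix of
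length $\alpha$ and the suffix of length $\beta$ of $w$ are $u$-words, and
$\gamma>-\pi$ reads
\begin{equation}\label{overlap}
\alpha-\pi<\lambda-\beta.
\end{equation}

\noindent
(a) \emph{We have $\gamma\le2\nu$.} Otherwise $w=pama's$, where $|p|=\alpha$,
$|s|=\beta$, $a,a'\in A$ and $|m|\ge\nu$. Take $m'\sim m$ with $|m'|<\nu$, and put
$w'=pam'a's$. Then $\alpha(w')=\alpha$, $\beta(w')=\beta$ and
$\gamma(w')\le\nu+1\le2\nu$. Claim~\ref{short} and Lemma~\ref{middle}, with
$\ell=\beta$, give $w'\preceq w$, a contradiction.

\smallskip\noindent
(b) \emph{We have $\alpha<\beta+2\delta+2\pi$.} Otherwise put
$w'=w[\delta,\lambda)$. Its three parameters are $\alpha-\delta$, $\beta$ and
$\gamma$. By Claim~\ref{short}, it has no border longer than $\beta$.

The words $w$ and $w'$ have the same prefix and the same suffix of length $\beta$.
Their middle parts are $m=w[\beta,\lambda-\beta)$ and
$m'=w[\beta+\delta,\lambda-\beta)$. By \eqref{overlap}, $m'$ begins with the
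$u$-word $w[\beta+\delta,\alpha-\pi)$, of length at least $\delta+\pi$. Replacing
that word by its extension turns $m'$ into $m$. Lemma~\ref{pump}(iii) gives
$m'\sim m$, and Lemma~\ref{middle} gives $w'\preceq w$, a contradiction.

\smallskip\noindent
(c) \emph{We have $\beta<2\delta+3\pi+2\nu$.} Otherwise put
$w'=w[\delta,\lambda-\delta)$. By \eqref{overlap}, both $\lambda-\alpha$ and
$\lambda-\beta$ exceed $\delta$, so the two letters that break the periodicity
are kept in $w'$. Its parameters are thus $\alpha-\delta$, $\beta-\delta$ and
$\gamma$. By Claim~\ref{short}, every $b\in\Bd(w')$ satisfies
$|b|\le\beta-\delta$.

If $|b|<\pi$, set $f(b)=b$. Otherwise let $f(b)$ be the extension of the $u$-word
$b$. Since $\pi$ divides $\delta$ and $|f(b)|\le\beta$, the word $f(b)$ is a border
of $w$ in both cases.

Let $w'=bxc$ with $b,c\in\Bd(w')$. Then
\[
x=w[\delta+|b|,\lambda-\delta-|c|),\qquad
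w=f(b)\,y\,f(c)\quad\text{with}\quad y=w[\,|f(b)|,\lambda-|f(c)|\,).
\]
So $y$ is obtained from $x$ by adding $\delta$ letters on the left if $|b|<\pi$,
and $\delta$ letters on the right if $|c|<\pi$. By \eqref{overlap}, in the first
case $x$ begins with the $u$-word $w[\delta+|b|,\alpha-\pi)$, and in the second
case it ends with the $u$-word $w[\lambda-\beta+\pi,\lambda-\delta-|c|)$.

These words have length at least $\beta-\delta-2\pi\ge\delta+\pi$, and each
addition replaces one of them by its extension. By Lemma~\ref{pump}(iii) we get
$y\sim x$. Hence $w'\preceq w$, a contradiction.

\smallskip
Altogether,
$\lambda=\alpha+\beta+\gamma<6\delta+8\pi+6\nu\le30\nu^2+46\nu\le60\nu^2$.
\end{proof}

\subsection{Words with a short period}

The last case uses the fact that $X\cup\{w\}$ is a code.

\begin{lemma}\label{periodic}
If $w$ has a period at most $5\nu$, then $\lambda\le60\nu^2$.
\end{lemma}

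\begin{proof}
Let $\pi$ be the least period of $w$. The word $v=w[0,\pi)$ is primitive. Put
$\delta=\delta(v)$. Since $4\delta+4\pi\le30\nu^2$, it suffices to derive a
contradiction from $\lambda\ge4\delta+4\pi$. Put $\lambda'=\lambda-2\delta$ and
$w'=w[0,\lambda')$. We show that $w'\preceq w$.

There is at most one word $x_0\in X^*$ such that $wx_0\in v^*$. Indeed, two such
words $x_0,x_1$ would have different lengths, and the equality
$wx_0wx_1=wx_1wx_0$ would give two different factorizations over $X\cup\{w\}$.
Put $\kappa=(\lambda'-|x_0|)/2$ if $x_0$ exists, and $\kappa=\lambda'/2$ otherwise.

Call a border $b$ of $w'$ \emph{long} if $|b|\ge\pi$. By Lemma~\ref{words}(ii), a
long border satisfies $|b|\equiv\lambda'\equiv\lambda\pmod\pi$. Let $f(b)$ be the
prefix of $w$ of length $|b|+\eta(b)$, where
\[
\eta(b)=
\begin{cases}
2\delta&\text{if $b$ is long and }|b|>\kappa,\\
\delta&\text{if $b$ is long and }|b|=\kappa,\\
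0&\text{otherwise.}
\end{cases}
\]
If $b$ is long, then $f(b)\in\Bd(w)$, because $\lambda-|f(b)|$ is a positive
multiple of $\pi$. Otherwise $f(b)=b\in\Bd(w)$, because $w'$ is a border of $w$.

Let $w'=bxc$ be admissible. We shall check that $\eta(b)+\eta(c)\le2\delta$. Then
$w=f(b)yf(c)$, where $|y|=|x|+2\delta-\eta(b)-\eta(c)$, and $x$ and $y$ start at
positions that are congruent modulo $\pi$.

\smallskip\noindent
(a) \emph{Both $b$ and $c$ are long.} Then $x\in X^*$ and $bx\in v^*$. Since
$|b|\equiv\lambda\pmod\pi$, we also have $wx\in v^*$, so that $x=x_0$. Thus
$|b|+|c|=2\kappa$, which gives $\eta(b)+\eta(c)=2\delta$ and $y=x$.

\smallskip\noindent
(b) \emph{One of them, say $b$, is not long.} Then $\eta(b)=0$. If
$\eta(c)=2\delta$, we have $y=x$. Otherwise $|c|\le\lambda'/2$, so that
$|x|\ge\lambda'/2-\pi\ge\delta+\pi$. The word $y$ is obtained from $x$ by one or
two extensions, and Lemma~\ref{pump}(iii) gives $y\sim x$. The case where $c$ is
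not long is the same.
\end{proof}

\noindent Lemmas~\ref{ends}, \ref{broken} and \ref{periodic} together give:

\begin{proposition}\label{bound}
Every non-empty stable set contains a word of length at most $60\nu^2$.
\end{proposition}

\section{On the combinatorial structure of an added word}\label{structure}

Fix an order on $A$. For a word $m$, let $\can(m)$ be the lexicographically least
word that has the same length as $m$ and is equivalent to it. Words of this form
are \emph{canonical}. A canonical word is determined by its length and its image
under $h$.

A \emph{$\lambda$-program} is a finite sequence of words of length at most
$\lambda$, in which each term is a letter, a canonical word, the product of two
earlier terms, or a factor of a power of an earlier term. Its \emph{size} is its
number of terms.

\begin{proposition}\label{program}
If a stable set $W$ contains a word of length $\lambda$, then it contains a word
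of length $\lambda$ that is the last term of a $\lambda$-program of size at most
$34$.
\end{proposition}

\begin{proof}
Let $w\in W$ have length $\lambda$. For $0\le i\le\lambda/2$, write
\[
w=p_im_is_i\quad\text{with }|p_i|=|s_i|=i,\qquad\text{and put}\qquad
w_i=p_i\,\can(m_i)\,s_i.
\]
Call $i$ \emph{blocked} if $w_i$ has a border longer than $i$. If $i$ is not
blocked, then $w_i\in W$ by Lemma~\ref{middle}. If $i$ is blocked, let $\sigma_i$
be the length of the shortest such border. That border begins with $p_i$ and ends
with $s_i$.

Let $\cost(i)$ be the least size of a $\lambda$-program having both $p_i$ and $s_i$
among its terms. We establish three estimates.

\smallskip\noindent
(a) \emph{If $i$ is blocked and $\sigma_i\ge2i$, then $\cost(i)\le4$.}

The word $w_i$ has the period $\lambda-\sigma_i\le|m_i|$. So it is a $v$-word,
where $v$ is the prefix of $\can(m_i)$ of that length. The sequence
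$\can(m_i),v,p_i,s_i$ is a program.

\smallskip\noindent
(b) \emph{If $i$ is blocked, $j\le i$ and $\sigma_i\le2j+2$, then
$\cost(i)\le\cost(j)+7$.}

The border of length $\sigma_i$ begins with $p_j$ and ends with $s_j$. It is
therefore the product of $p_j$, at most two letters, and a suffix of $s_j$. If
letters are needed, this suffix is $s_j$ itself. At most five new terms give the
border, and two more give $p_i$ and $s_i$.

\smallskip\noindent
(c) \emph{If $i$ and $i+1$ are blocked, $i+1\le\lambda/3$ and
$\sigma_i\ne\sigma_{i+1}$, then $\cost(i)\le13$.}

Put $p=p_i$ and $s=s_i$. Each of $w_i,w_{i+1}$ has the form $pgs$, where $g$ is
either $\can(m_i)$, or $\can(m_{i+1})$ surrounded by two letters. In both cases $g$
is obtained with at most five terms. Let $\sigma<\sigma'$ be the two numbers
$\sigma_i,\sigma_{i+1}$. Both exceed $i$. For $j\in\{i,i+1\}$,
Lemma~\ref{words}(iii) gives $\sigma_j\le(\lambda+j)/2\le\lambda-j$. Hence
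$\sigma'\le\lambda-i$.

Let $pgs$ be the word to which $\sigma'$ is attached. Its border of length
$\sigma'$ begins with $p$. It is also the product of $s$, on the right, and of the
suffix of $g$ of length $\sigma'-i$. If $\sigma'\ge2i$, then $p$ is a factor of $g$.

Otherwise $p[0,\sigma'-i)$ is a factor of $g$. Moreover the two borders give, for
$\sigma'-i\le n<i$,
\[
p[n]=s[n-\sigma'+i]=p[n-(\sigma'-\sigma)].
\]
Thus $p$ is the product of $p[0,\sigma'-i)$ and a prefix of a power of
$p[\sigma-i,\sigma'-i)$. In either case $p$ is obtained from $g$ with at most four
terms. By symmetry, so is $s$.

\begin{claim}\label{cheap}
If $0,1,\dots,\ell$ are all blocked, then $\cost(\ell)\le27$.
\end{claim}

Suppose first that $\ell\le\lambda/3$. Let $j\le\ell$ be the largest index such
that either $\sigma_j\ge2j$, or $j<\ell$ and $\sigma_j\ne\sigma_{j+1}$. It exists,
since $0$ qualifies. By (a) or (c), $\cost(j)\le13$. If $j<\ell$, the choice of $j$
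gives $\sigma_\ell=\sigma_{j+1}<2j+2$, and (b) applies. In all cases
$\cost(\ell)\le20$.

Suppose now that $\ell>\lambda/3$, and put $j=\lfloor\lambda/3\rfloor$. We have
just seen that $\cost(j)\le20$. If $\sigma_\ell\le2j+2$, then (b) gives
$\cost(\ell)\le27$. Otherwise $w_\ell$ has the period $\lambda-\sigma_\ell<j$. Then
$p_\ell$ and $s_\ell$ are factors of a power of a prefix of $p_j$, and
$\cost(\ell)\le23$. This proves the claim.

\smallskip
We can now conclude. If $0$ is not blocked, the canonical word $w_0$ is in $W$.
Otherwise, let $\ell\le\lambda/2$ be the largest integer such that $0,\dots,\ell$
are blocked. If $\ell=\lfloor\lambda/2\rfloor$, then $w=p_\ell m_\ell s_\ell$ with
$|m_\ell|\le1$. If not, $W$ contains
\[
w_{\ell+1}=p_\ell\,a\,\can(m_{\ell+1})\,a'\,s_\ell,
\]
where $a$ and $a'$ are letters. In both cases it suffices to append at most seven
terms to the program of Claim~\ref{cheap}.
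\end{proof}

\section{Decidability results}\label{decision}

\subsection{Deciding whether a word can be added}

We use Savitch's theorem \cite{Sa70}: nondeterministic polynomial space equals
PSPACE.

\begin{proposition}\label{pspace}
Take as input an automaton for a code $X$, an automaton for a set $L$ or for its
complement, and $D$ either infinite or written in unary. One can decide in
polynomial space whether $W_D(L)$ is empty.
\end{proposition}

\begin{proof}
Form the disjoint union of the two given automata and of an automaton for $X^*$.
If $D$ is finite, add automata for the sets $K$ and $X_qK$, $K\in\mathcal K_D$. The
total number $n$ of states is polynomial in the size of the input.

Let $h(u)$ be the Boolean $n\times n$ matrix of the paths labelled by $u$, and put
$\nu=2^{n^2}$. The morphism $h$ recognizes all the above sets and their Boolean
combinations. By Proposition~\ref{stable-code} or \ref{stable-delay}, $W_D(L)$ is
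stable. By Propositions~\ref{bound} and \ref{program}, if this set is non-empty,
it contains the last term of a $60\nu^2$-program of size at most $34$.

Such a program is encoded by $O(n^2)$ bits. A canonical term is given by a matrix
and a length, and a product by two references to earlier terms. A factor of a
power is given by one reference, a starting position and a length. All integers
are written in binary. We enumerate the encodings and treat each one as follows.

\smallskip\noindent
-- \emph{Validity.} Given matrices $M,M'$ and an integer $j\le60\nu^2$, one can
decide in polynomial space whether $Mh(u)=M'$ for some word $u$ of length $j$: guess
$u$ letter by letter. So we can check that the canonical terms exist. We also
compute the lengths of all the terms, and check that they are within the bound.

\smallskip\noindent
-- \emph{Access to a letter.} The same test generates a canonical word from left
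to right. We store only the length and the matrix of the current prefix, and at
each step we choose the least letter that allows a completion. To find a given
letter of an arbitrary term, we follow the references until we reach a letter or
a canonical term. Each step changes the position by a subtraction, or by an
addition modulo a length.

\smallskip\noindent
-- \emph{Membership.} Let $w$ be the last term. We check that $w\ne\varepsilon$,
and we compute $h(w)$ letter by letter to check that $w\in L\setminus X$. An
automaton for $X\cup\{w\}$ is obtained by adding a path with states
$0,\dots,|w|$ to the automaton for $X$. Its states have polynomial size, and its
transitions can be computed on demand in polynomial space. The procedure of
Lemma~\ref{test}, together with Savitch's theorem, thus decides in polynomial
space whether $X\cup\{w\}\in\CC_D$.

\smallskip\noindent
The set $W_D(L)$ is non-empty if and only if some encoding passes these tests.
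\end{proof}

\noindent
Theorem~\ref{oneword} follows from Propositions~\ref{stable-code}, \ref{bound} and
\ref{pspace}.

\subsection{Detection, correction, and decipherability of the output}

For regular relations the next statement is known \cite{HW93,K02}. Related
problems for anti-automorphisms are treated in \cite{KKK18}.

\begin{proposition}\label{poly}
Given an automaton for a code $X$ and a finite-state channel $\tau$,
Conds.~\ref{c1}, \ref{c2} and \ref{c4} are decidable in polynomial time.
\end{proposition}

\begin{proof}
\emph{Cond.~\ref{c1}.} With the notation of \eqref{channel}, we have to check that
$u=v$ for all $(u,v)\in\rho\cap(X\times X)$, and that $u=v^R$ for all
$(u,v)\in\rho'\cap(X\times X^R)$. We construct transducers for these two
relations.

The first property says that the input and output morphisms agree on the regular
set of the successful paths, seen as words over the transitions.
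Theorem~\ref{plandowski} applies.

For the second property, let $\bar A$ be a disjoint copy of $A$. Take a rule
$S_p\to xS_q\bar y$ for each transition from $p$ to $q$ with label $(x,y)$, and a
rule $S_q\to\varepsilon$ for each terminal state $q$. From the initial states,
these rules generate the words $u\,\overline{v^R}$, where $(u,v)$ ranges over the
relation. We apply Theorem~\ref{plandowski} to two morphisms: the first one erases
$\bar A$, and the second one erases $A$ and removes the bars.

\smallskip\noindent
\emph{Cond.~\ref{c2}.} This is Cond.~\ref{c1} for $\tau\cdot\tau^{-1}$, which is a
finite-state channel by Lemma~\ref{closure}.

\smallskip\noindent
\emph{Cond.~\ref{c4}.} Lemma~\ref{closure} gives an automaton for $\tau(X)$. We
check that it rejects $\varepsilon$, and we apply Lemma~\ref{test}.
\end{proof}

\begin{example}
A test is needed even for $\widehat\theta$. Section~6.2 of the arXiv text
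\cite{N23} asserts that Conds.~\ref{c1} and \ref{c2} always hold for this
relation. However, if $\theta$ exchanges $\la$ and $\lb$, both fail for
$X=\{\la,\lb\}$. Proposition~\ref{poly} establishes their decidability without
that assertion.
\end{example}

\subsection{The complexity of maximality}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (iii) is Proposition~\ref{poly}. We prove (i) and (ii) together, taking
$D=\infty$ for (i).

\smallskip\noindent
(a) \emph{Upper bound.} We first check, in polynomial time, that $X$ belongs to
$\CC_D$ and satisfies \ref{c1}. Both properties pass to subsets, so $X$ is maximal
if and only if no single word can be added. As in \cite{DK12}, consider
\[
L=A^*\setminus\bigl(\tau(X)\cup\tau^{-1}(X)\bigr).
\]
For $w\notin X$, the set $X\cup\{w\}$ satisfies \ref{c1} if and only if $w\in L$.
Hence $X$ is maximal if and only if $W_D(L)=\emptyset$. Lemma~\ref{closure} gives an
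automaton of polynomial size for the complement of $L$, and
Proposition~\ref{pspace} applies.

\smallskip
For the lower bounds we use the PSPACE-completeness of deciding whether an
automaton accepts all words, over a fixed alphabet with at least two letters
\cite{MS72}.

\smallskip\noindent
(b) \emph{A fixed code.} Given an automaton for $K\subseteq A^*$, take $X=\{\la\}$
and
\[
\tau=\id_{A^*}\cup\Bigl(\{\la\}\times\bigl((A^*\setminus\lb A^*)\cup\lb K\bigr)\Bigr).
\]
Then $L=\lb(A^*\setminus K)$. For each $w\in L$, the set $\{\la,w\}$ is a prefix
code. So, for every $D$, the code $X$ is maximal if and only if $K=A^*$.

\smallskip\noindent
(c) \emph{A fixed channel among $\mathcal P_k,\mathcal S_k,\mathcal F_k$, with
$D=\infty$.} We use a special case of the completion of Ehrenfeucht and Rozenberg
\cite{ER86}, on which \cite{N23} also relies. Put
\[
z=\la^{k+1}\lb^{k+1},\qquad U=A^+\setminus A^*zA^*,\qquad Z=z(Uz)^*.
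\]
Occurrences of $z$ cannot overlap. Therefore every word that begins and ends with
$z$ has exactly one factorization over $Z$, obtained by cutting between adjacent
occurrences of $z$. Thus $Z$ is a complete regular code, hence a maximal code.

Let $ufv$ and $u'fv'$ be words of $Z$, with $|uvu'v'|\le k$. Then $u,u'\in\la^*$,
and $f$ begins both with $\la^{k+1-|u|}\lb$ and with $\la^{k+1-|u'|}\lb$. So
$u=u'$, and similarly $v=v'$. Consequently $Z$ satisfies \ref{c1} for
$\mathcal F_k$, and also for its subrelations $\mathcal P_k$ and $\mathcal S_k$.

Let $\varphi$ be the injective morphism defined on $\{\la,\lb\}^*$ by
$\varphi(\la)=\la z$ and $\varphi(\lb)=\lb z$. From an automaton for
$K\subseteq\{\la,\lb\}^*$, we construct in polynomial time an automaton for
\[
X=\bigl(Z\setminus z\varphi(\{\la,\lb\}^*)\bigr)\cup z\varphi(K)\ \subseteq\ Z.
\]
This code satisfies \ref{c3} if and only if $X=Z$, that is, if and only if
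$K=\{\la,\lb\}^*$.
\end{proof}

\section{Concluding remarks}\label{conclusion}

Once \ref{c1} is known to hold, the channel enters the maximality test only
through the set $\tau(X)\cup\tau^{-1}(X)$. So Cond.~\ref{c3} can be decided for an
error-detecting regular code whenever an automaton for that set is available,
even if the channel is not of the form \eqref{channel}. Regularity of that set
cannot be relaxed to context-freeness. Indeed, with $K$ given by a context-free
grammar, Reduction (b) above starts from the universality problem for such
grammars, which is undecidable.

\smallskip\noindent Several questions are not answered here.

\smallskip\noindent
-- We do not know whether the quadratic bound of Theorem~\ref{oneword} can be
replaced by a linear one.

\noindent
-- Sections~\ref{length} and \ref{structure} apply to every stable set. It would
be of interest to determine which other families of codes, such as the circular
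ones, give rise to stable sets.

\noindent
-- When a code is not maximal, our algorithm finds one word that can be added. It
does not provide a maximal code. For which finite-state channels is every regular
error-detecting code contained in a regular code that satisfies \ref{c3}?

\end{document}
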